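\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\negl}{\mathsf{negl}(\lambda)}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Wat}{\mathsf{Wat}}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\Steer}{\mathsf{Steer}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\prompt}{\textsc{prompt}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
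\newtheorem{definition}{Definition}

\title{Undetectable Watermarks for Lipschitz and\\ Low-Influence Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Undetectable watermarks with a proof of detection are known for language models, which expose their next-token probabilities, and for generators whose random seed is assumed to be recoverable from the output. Can a generator be watermarked if all we can do is evaluate it?

Assuming one-way functions, we undetectably watermark every $1$-Lipschitz function of Gaussian noise whose total variance $V$ exceeds a fixed polylogarithm of the security parameter $\lambda$. The detector uses neither the model nor the prompt. If $V\ge L^{\Omega(1)}$, where $L$ is the output dimension, the watermark survives all efficient attacks of Euclidean size $\sqrt V/\polylog(\lambda)$ made without the key or the detector. Assuming pseudorandom codes and $V\ge\poly(\lambda)\sqrt L$, it survives such attacks of size $\Omega(\sqrt V)$, which is optimal up to a constant.

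For an arbitrary binary sampler with min-entropy $H$ and total influence $I$, the same method gives an undetectable watermark that is missed with probability at most $\polylog(\lambda)\cdot I/H^2$. Assuming extremely lossy functions, this is optimal in the worst case up to the polylogarithmic factor. In particular, entropy alone does not make a general model watermarkable.
\end{abstract}

\section{Introduction}

Christ, Gunn and Zamir~\cite{CGZ} showed that a language model can be watermarked without any change that its users could notice. Their scheme needs only one-way functions, and it provably marks responses that contain enough entropy. They also explained what makes language models special: the watermarking algorithm is handed the full distribution of each token.

Most other generative models offer nothing of the kind. A GAN or a diffusion sampler is a large function $G$ applied to a random seed $z$. We can evaluate $G$, but in general we cannot compute the probability of an output, condition on part of an output, or recover $z$ from $G(z)$. The standard undetectable watermark for such models hides a codeword in $z$ and relies on an approximate inverse of $G$ to read it~\cite{CG,GZS}. Its undetectability is a theorem, but its detection rests on the inverse, whose accuracy is assumed or measured in experiments.

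We show that inversion is unnecessary. We construct watermarks with the following properties, stated informally.
\begin{enumerate}
\item (Undetectability) For every model, an efficient user who asks arbitrary adaptive prompts cannot tell whether the watermark is in use.
\item (Soundness) Content that is independent of the key is flagged with negligible probability.
\item (Completeness and robustness) If the outputs of $G$ vary much more between independent seeds than between nearby seeds, then a single output is detected. This remains true after a bounded Euclidean perturbation by an efficient attacker who has neither the key nor the detector.
\end{enumerate}
The embedder evaluates $G$ on seeds of its choice and never looks inside it. The detector computes random projections of the content and is the same for all models.

Our main result establishes the third property for Lipschitz generators. If $G$ is $1$-Lipschitz and its seed is Gaussian, polylogarithmic total variance suffices, however large the seed and the output are. Nearly logarithmic variance is necessary for the robustness we obtain.

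Our second result drops the Lipschitz condition and uses only the average sensitivity of $G$. It has a simple consequence for a binary sampler whose seed length, output length and min-entropy are of the same order. Such a sampler can be watermarked with probability $0.99$ unless it has an avalanche effect, meaning that flipping one seed bit changes on average a $1/\polylog(\lambda)$ fraction of the output. Under a cryptographic assumption, some samplers with an avalanche effect cannot be watermarked by any scheme.

Both results come from a random walk on the seed. The walk fixes random projections of the output one at a time, according to a pseudorandom codeword. We do not know that it mixes, and we do not need it to. Stationarity gives undetectability. For detection it is enough that the walk travels far, which follows from a counting argument.

These are asymptotic feasibility results. The polylogarithmic factors are large, each response takes polynomially many evaluations of $G$, and we have not measured our hypotheses on deployed networks. The results also do not subsume~\cite{CGZ}, since one changed token can alter all the text after it.

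\subsection{Related Work}

\paragraph{Language models.} Undetectability and empirical entropy were introduced to watermarking in~\cite{CGZ}. Christ and Gunn~\cite{CG} introduced pseudorandom codes and used them to tolerate a constant rate of substitutions. Later work handles adaptive attackers~\cite{AACDG}, edits~\cite{GM,CGGMW} and lower entropy per token~\cite{MMP}. All of these text watermarks sample one token at a time.

\paragraph{Watermarks read by inversion.} Tree-Ring~\cite{WKGG} and Gaussian Shading~\cite{Yang} plant a pattern in the seed of a diffusion model. Gunn, Zhao and Song~\cite{GZS}, whose work is the closest to ours, use a pseudorandom codeword as the pattern. They prove undetectability and a false-positive bound, and demonstrate detection experimentally. General treatments take recovery of the seed as a hypothesis~\cite{AACDG,HLRT}. We know of no earlier undetectable and sound watermark that is proved complete for arbitrary Lipschitz generators of large variance.

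\paragraph{Selection among samples.} Choosing one of several independent samples is a classical technique in steganography~\cite{HLV}. It appears in the simplified scheme of~\cite{CGZ} and in black-box watermarks~\cite{BW,YPZ}. If the response is one of $T$ independent complete outputs, its detection probability is at most $T$ times the false-positive rate (compare~\cite{DIRR}). Such selection therefore cannot give negligible false positives from one output in polynomial time. We avoid this limit by querying correlated seeds.

\paragraph{Impossibility results.} Zhang et al.~\cite{ZEFVAB} use a mixing random walk to remove watermarks, whereas we use a walk to insert one. Our lower bound uses Zhandry's extremely lossy functions~\cite{Zha}. Its idea, that an encoder of bounded running time cannot tell a polynomial-size support from a huge one, comes from work on anamorphic encryption~\cite{CGM,CCGM}. What we add there is the matching dependence on influence.

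\paragraph{Techniques.} Dithered projections modulo a step size are the basis of quantization index modulation~\cite{CW}, and Boufounos~\cite{Bou} analyzed how they decorrelate with distance. Besag and Clifford~\cite{BC} obtained exact guarantees from reversible chains that need not mix. For Gaussian seeds our walk is the preconditioned Crank--Nicolson chain~\cite{CRSW}. Conditioning on a growing list of noisy observations is the viewpoint of stochastic localization~\cite{Mon}. The search for a good scale in Section~\ref{sec:lip} is in the spirit of quantitative differentiation~\cite{BJLPS}.

\subsection{Organization of the Paper}
Section~\ref{sec:model} gives the definitions and states the theorems. Section~\ref{sec:simple} describes an idealized scheme, and Section~\ref{sec:main} contains the actual construction and its analysis. Section~\ref{sec:nec} proves lower bounds, Section~\ref{sec:remove} treats the limits of robustness, and Section~\ref{sec:open} lists open problems.

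\section{Modeling the Problem}\label{sec:model}

\subsection{Preliminaries}

\paragraph{Notation.} The security parameter is $\lambda$, and inequalities are asserted for all sufficiently large $\lambda$. Efficient adversaries are non-uniform and of polynomial size, and our assumptions refer to such adversaries. We fix an efficiently computable integer $\kappa\le\lambda$ with $\kappa=\omega(\log\lambda)$, so that $2^{-\Omega(\kappa)}$ is negligible. Informal statements take $\kappa=\lceil\log^2\lambda\rceil$. We write $\log$ for the binary logarithm and $\|\cdot\|$ for the Euclidean norm. The circle is $\T=\R/\mathbb Z$, and $|y|_\T$ is the distance from $y$ to $0$. As in~\cite{CGZ}, we compute with real numbers and disregard floating-point error.

\paragraph{Gaussian concentration.} If $F$ is a real $C$-Lipschitz function of a standard Gaussian vector, then for all $t>0$
\begin{equation}\label{eq:conc}
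\Var(F)\le C^2,\qquad \Pr[F\ge\E F+t]\le e^{-t^2/2C^2},\qquad \Pr[F\le \E F-t]\le e^{-t^2/2C^2}.
\end{equation}
See~\cite[Chapters 3 and 5]{BLM}.

\subsection{Generative Models}

\begin{definition}
A \emph{generative model} is a deterministic polynomial-time algorithm that maps a prompt and a seed $z$ to a vector in $\R^L$. The seed distribution $\mu$ is either $\Normal(0,I_n)$ or uniform on $\{0,1\}^n$, with $n,L\le\poly(\lambda)$. Fixing the prompt gives a function $G$ of the seed, called the \emph{generator} of that prompt. The model responds with $G(z)$ for $z\sim\mu$.
\end{definition}

The \emph{noise kernel} $K_\delta$ resamples each bit of a binary seed with probability $\delta$. It sends a Gaussian seed $z$ to $(1-\delta)z+\sqrt{1-(1-\delta)^2}\,g$ for a fresh $g\sim\Normal(0,I_n)$. In both cases $K_\delta$ is reversible with respect to $\mu$, and seeds that are $t$ steps apart have correlation $(1-\delta)^t$ in each coordinate.

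\subsection{Variance, Influence and Empirical Entropy}

The \emph{variance} of a generator is $\Var(G)=\E\|G(z)-\E G\|^2$. If $G$ is a $1$-Lipschitz function of a Gaussian seed, then applying \eqref{eq:conc} to each coordinate gives $\Var(G)\le L$. The \emph{total influence} of $G$ is
\[
\Inf(G)=\sum_{i=1}^n\E\|G(z)-G(z\oplus e_i)\|^2\qquad\text{or}\qquad \Inf(G)=\sum_{i=1}^n\E\|\partial_iG(z)\|^2
\]
for binary and Gaussian seeds respectively. In the Gaussian case we set $\Inf(G)=\infty$ unless $G$ belongs to the Gaussian Sobolev space, as every Lipschitz function does.

Let $G_q$ be the degree-$q$ part of the Fourier or Hermite expansion of $G$. Seeds $z,z'$ with correlation $\varrho\in[0,1]$ satisfy $\E\|G(z)-G(z')\|^2=2\sum_q(1-\varrho^q)\E\|G_q\|^2$, and $\sum_qq\,\E\|G_q\|^2\le\Inf(G)$~\cite[Chapters 2 and 11]{OD}. Hence
\begin{equation}\label{eq:noise}
2(1-\varrho)\Var(G)\le\E\|G(z)-G(z')\|^2\le2(1-\varrho)\Inf(G).
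\end{equation}

\begin{definition}
The \emph{empirical entropy of $x$ at resolution $r$} is $H_e^r(G,x)=-\log\Pr_z[\|G(z)-x\|<r]$.
\end{definition}
For binary outputs and $r=1$ this is the empirical entropy of~\cite{CGZ}.

\subsection{Undetectable Watermarks}

A watermarking scheme consists of three stateless algorithms that run in strict polynomial time. $\Setup(1^\lambda)$ outputs a key $\sk$, $\Wat_\sk(\prompt)$ outputs a response, and $\Detect_\sk(x)$ accepts or rejects. We call the scheme \emph{black-box} if $\Wat$ uses the model only by evaluating it on seeds of its choice, and the other two algorithms use only the dimension $L$. The first definition below is from~\cite{CGZ}.

\begin{definition}
A scheme is \emph{sound} if every fixed $x$ is accepted with negligible probability over the key. It is \emph{undetectable} if no efficient adversary, who may know the model and choose prompts adaptively, distinguishes $\Wat_\sk$ from the model's own responses with non-negligible advantage.
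\end{definition}

\begin{definition}
A scheme is \emph{$(\varepsilon,\eta)$-robust} on a prompt if the following holds for every efficient attacker $\mathcal A$. Let $\sk\gets\Setup(1^\lambda)$, $x\gets\Wat_\sk(\prompt)$ and $x'\gets\mathcal A^{\Wat_\sk}(x)$. Then
\[
\Pr\big[\|x'-x\|\le\varepsilon\text{ and }\Detect_\sk(x')\text{ rejects}\big]\le\eta+\negl.
\]
\end{definition}
The prompt is fixed before the key is drawn, but the attacker's additional queries are unrestricted. Taking $x'=x$ shows that robustness includes completeness: an unmodified response is missed with probability at most $\eta+\negl$.

\subsection{Statement of our Theorems}

\begin{theorem}\label{thm:lip}
Assume one-way functions exist. Every model with Gaussian seeds has an undetectable and sound black-box scheme with the following property. On every prompt whose generator is $1$-Lipschitz and has variance $V\ge\kappa^{18}$, the scheme is $(\sqrt V/\kappa^{6J+4},\,0)$-robust, where
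\[
J=\left\lfloor\log\frac{4\log(2L)}{\log V}\right\rfloor .
\]
\end{theorem}
Always $J=O(\log\log L)$, and $J=O(1)$ when $V\ge L^{\Omega(1)}$. The scheme is not told $V$. Any other known Lipschitz bound reduces to $1$ by rescaling the output.

\begin{theorem}\label{thm:prc}
Assume there is an adaptively robust pseudorandom code for a constant error rate (Definition~\ref{def:code}). Then there are a polynomial $p$ and a constant $c>0$ such that every model with Gaussian seeds has an undetectable and sound black-box scheme that is $(c\sqrt V,0)$-robust on every prompt whose generator is $1$-Lipschitz and has variance $V\ge p(\lambda)\sqrt L$.
\end{theorem}

The next theorem replaces the Lipschitz condition by an average.

\begin{theorem}\label{thm:inf}
Assume one-way functions exist, and fix efficiently computable parameters $2^{-\lambda}\le r\le2^\lambda$ and $7\kappa\le H\le\poly(\lambda)$. Every model has an undetectable and sound black-box scheme that is $(r/\kappa^4,\eta)$-robust on every prompt, where for the prompt's generator $G$,
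\[
\eta=O\!\left(\kappa^6\Pr_z\big[H_e^r(G,G(z))<H\big]+\kappa^{18}\,\frac{\Inf(G)}{r^2H}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:bin}
Assume one-way functions exist, and fix an efficiently computable $H$ with $14\kappa\le H\le L$. Every model with outputs in $\{0,1\}^L$ has an undetectable and sound black-box scheme with the following property. If a prompt's response has min-entropy at least $H$, then an efficient attacker who flips at most $H/\kappa^9$ bits evades detection with probability at most $\kappa^{19}\Inf(G)/H^2+\negl$.
\end{corollary}
For example, if each output bit has polylogarithmic total influence, then min-entropy $\polylog(\lambda)\sqrt L$ gives detection with probability $0.99$. Up to polylogarithmic factors this is the dependence on $L$ that~\cite{CGZ} obtain for language models. The ratio $\Inf(G)/H^2$ cannot be improved in general.

\begin{theorem}\label{thm:elf}
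Assume extremely lossy functions exist. There is a model with binary seeds and outputs for which the following holds. Take any undetectable and sound scheme, not necessarily black-box, and any power of two $\eta=\eta(\lambda)\in[1/\lambda,1]$. Then some prompt has min-entropy $H=\lambda$ and $\Inf(G)\le9\eta H^2$, and its unmodified watermarked response is missed with probability at least $\eta/2$.
\end{theorem}

\section{Simplified Construction}\label{sec:simple}

This section is informal and is not used in the proofs. Suppose the detector reads bits $b_1(x),\dots,b_k(x)$ from the content, and we want them to be close to a pseudorandom codeword $c$. Suppose also that we can sample from the model conditioned on any values of $b_1,\dots,b_{j-1}$.

At stage $j$, draw $N$ candidates conditioned on the bits fixed so far, and sort them by $b_j$. Pick a random candidate from the lower half if $c_j=0$ and from the upper half if $c_j=1$, and fix $b_j$ to its value. When $c_j$ is uniform, so is the choice of candidate. The final output therefore has exactly the model's distribution, whatever its entropy. If about half the candidates have each value of $b_j$, then $b_j=c_j$ with good probability.

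The obstacle is the conditional sampler. Rejection sampling takes about $2^j$ trials at stage $j$, while soundness forces $k=\omega(\log\lambda)$. But the argument uses much less than independent samples. Exactness needs only that each candidate, by itself, has the correct distribution. Balance needs only that the candidates are pairwise far apart, provided $b_j$ is a fresh random function that decorrelates distant points. A stationary random walk can supply both.

\section{Constructing the Watermarks}\label{sec:main}

\subsection{Reduction to a Noisy Binary Channel}

We use zero-bit pseudorandom codes~\cite{CG} with adaptive robustness~\cite{AACDG}.

\begin{definition}\label{def:code}
Let $k\le\poly(\lambda)$, $\gamma\le1/4$ and $\gamma k\ge\kappa$. A \emph{$(k,\gamma)$-code} consists of efficient algorithms $\Enc$ and $\Dec$ that share a random secret key. $\Enc$ is randomized and outputs $k$ bits, and $\Dec$ accepts or rejects a $k$-bit string. We require:
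\begin{itemize}
\item an oracle for $\Enc$ is computationally indistinguishable from a source of fresh uniform strings;
\item every fixed string is accepted with negligible probability;
\item an efficient adversary with an oracle for $\Enc$ has negligible probability of finding a rejected string at Hamming distance less than $\gamma k$ from one of the oracle's answers.
\end{itemize}
\end{definition}

Codes with constant $\gamma$ exist if learning parity with noise in dimension $d$ is $2^{O(\sqrt d)}$-hard~\cite[Theorem 1 and Corollary 5]{AACDG}. For small $\gamma$ there is a well-known construction from one-way functions (see~\cite{CG,GG}).

\begin{lemma}\label{lem:code}
If one-way functions exist, there is a $(2\kappa^2,\frac1{2\kappa})$-code.
\end{lemma}
\begin{proof}
Let $F:\{0,1\}^\kappa\to\{0,1\}^\kappa$ be a pseudorandom function with a $\lambda$-bit key. A codeword consists of $\kappa$ blocks $(v,F(v))$, each with a fresh uniform $v$. The decoder accepts if some block has this form. Polynomially many values $v$ collide with negligible probability, so codewords are pseudorandom. A fixed string is accepted with probability at most $\kappa2^{-\kappa}+\negl$. Fewer than $\kappa$ errors leave some block intact.
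\end{proof}

It remains to turn a generator into a channel that carries $k$ uniform bits with fewer than $\gamma k$ errors and leaves the output distribution unchanged. Fix a $(k,\gamma)$-code and set
\[
N=2\lceil16/\gamma^2\rceil,\qquad\sigma=\frac{\gamma}{64\kappa},\qquad R=\frac{2000\,\kappa^{3/2}k}{\gamma^2}.
\]
For the code of Lemma~\ref{lem:code} we have $R=16000\,\kappa^{11/2}$ and $kN^2=O(\kappa^6)$.

\subsection{Overview of the Construction}

Each bit is read from a random projection of the output, wrapped around a circle. At stage $j$ we record a slightly noisy observation $y_j$ of the $j$-th projection. Candidates for the next stage come from Metropolis walks whose stationary distribution is the law of the seed given the observations so far.

The noise in the observations makes the constraints soft. Exact constraints could trap the walk. With soft ones, any proposal that moves the projections only a little is accepted with probability at least $0.9$, wherever the walk is.

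A walk that accepts most proposals might still stay near its starting point. We rule this out by counting. In $2M$ steps there are $4^M$ patterns of acceptances. Under each pattern, the walk is no more likely to end near its start than an unconstrained walk with the same number of moves. It therefore suffices that the unconstrained walk ends near its start with probability at most $8^{-M}$.

So we need a walk whose steps are short and which escapes with exponentially high probability. Section~\ref{sec:walk} builds a watermark from any such walk. Sections~\ref{sec:inf} and~\ref{sec:lip} find the walks.

\subsection{Watermarking with a Random Walk}\label{sec:walk}

A \emph{plan} is a tuple $(G,\mu,K,r,M)$. Here $G$ is an efficiently computable function into $\R^L$, $\mu$ is an efficiently samplable distribution on its inputs, $K$ is an efficiently samplable Markov kernel that is reversible with respect to $\mu$, $r>0$, and $M\le\poly(\lambda)$ is a positive integer.

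\begin{definition}\label{def:mobile}
Let $z_0\sim\mu$, and let $z_1,z_2,\dots$ follow $K$. The plan is \emph{$\beta$-mobile} if $M\ge\kappa$ and:
\begin{enumerate}
\item[(i)] (Short steps) $\Pr[\|G(z_1)-G(z_0)\|>r/R]\le\beta$.
\item[(ii)] (Escape) There is a set $B$ with $\mu(B)\le\beta$ such that for all $M\le t\le2M$,
\[
\Pr\big[z_0\notin B\text{ and }\|G(z_t)-G(z_0)\|<r\big]\le8^{-M}.
\]
\end{enumerate}
\end{definition}

The \emph{features} are independent vectors $a_1,\dots,a_k\sim\Normal(0,I_L)$ and independent uniform shifts $\theta_1,\dots,\theta_k\in\T$. For a scale $\Delta>0$ define
\[
\phi_j(x)=\frac{\langle a_j,x\rangle}{\Delta}+\theta_j\in\T,\qquad\Read_\Delta(x)=\big(\bit(\phi_1(x)),\dots,\bit(\phi_k(x))\big),
\]
where $\bit(y)$ is $0$ on $[0,\frac12)$ and $1$ on $[\frac12,1)$. Let $\psi$ be the distribution on $\T$ with density proportional to $e^{-|y|_\T/\sigma}$. Algorithm~\ref{alg:steer} tries to make $\Read_\Delta(x)$ close to a given string $c$.

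\begin{algorithm}[ht]
\caption{The steering algorithm $\Steer$}\label{alg:steer}
\KwData{A plan $(G,\mu,K,r,M)$, the features, and $c\in\{0,1\}^k$}
\KwResult{An output $x\in\R^L$}
$\Delta\gets$ the power of two in $(\gamma r/2,\gamma r]$\;
Sample $z\sim\mu$\;
\For{$j=1,\dots,k$}{
 Define $U(u)=\sigma^{-1}\sum_{i<j}|y_i-\phi_i(G(u))|_\T$\;
 \For{$\ell=1,\dots,N$}{
  $z^\ell\gets z$\;
  \For{$t=1,\dots,M$}{
   Sample $u\sim K(z^\ell,\cdot)$\;
   With probability $\min\{1,e^{U(z^\ell)-U(u)}\}$, set $z^\ell\gets u$\;
  }
  $y^\ell\gets\phi_j(G(z^\ell))+\xi^\ell$ for a fresh $\xi^\ell\sim\psi$\;
 }
 Sort the indices $\ell$ in increasing order of $\bit(y^\ell)$\;
 Choose $\ell$ uniformly from the first half if $c_j=0$, and from the second half if $c_j=1$\;
 $(z,y_j)\gets(z^\ell,y^\ell)$\;
}
\Return{$G(z)$}\;
\end{algorithm}

For fixed features, let $\nu_j$ be the law of $(z,y_1,\dots,y_j)$ when $z\sim\mu$ and the differences $y_i-\phi_i(G(z))$ are drawn from $\psi$, independently of each other and of $z$.

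\begin{lemma}[Exactness]\label{lem:exact}
Fix any plan and any features, and let $c$ be uniform. After stage $j$, the tuple $(z,y_1,\dots,y_j)$ has law $\nu_j$. In particular, the output is distributed as $G(z)$ for $z\sim\mu$.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being immediate. Under $\nu_{j-1}$, Bayes' rule shows that the law of $z$ given $y_1,\dots,y_{j-1}$ is $\pi\propto e^{-U}\mu$. Since $K$ is reversible for $\mu$, the measure
\[
\mu(dz)\,K(z,du)\min\{e^{-U(z)},e^{-U(u)}\}
\]
is symmetric in $z$ and $u$. So each step of the inner loop is reversible for $\pi$. It follows that every $(z^\ell,y_1,\dots,y_{j-1})$ has law $\nu_{j-1}$, and every $(z^\ell,y_1,\dots,y_{j-1},y^\ell)$ has law $\nu_j$. The bit $c_j$ is uniform and has not been used before. Hence the chosen index is uniform and independent of all these tuples, and the chosen tuple also has law $\nu_j$.
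\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Fix a $\beta$-mobile plan, and let the features be random and $c$ uniform. In each stage, for each $\ell\ne\ell'$,
\[
\Pr\big[\|G(z^\ell)-G(z^{\ell'})\|<r\big]\le5\beta+\negl.
\]
\end{lemma}
\begin{proof}
Consider stage $j$. Given the features and $y_1,\dots,y_{j-1}$, the two candidates come from independent $M$-step walks started at a common $z\sim\pi$. By reversibility they are distributed as the endpoints of one stationary Metropolis walk $u_0,\dots,u_{2M}$. Let $u_t'\sim K(u_{t-1},\cdot)$ be its $t$-th proposal, accepted when an independent uniform $\omega_t\in[0,1]$ is at most $e^{U(u_{t-1})-U(u_t')}$.

We first show that at least $M$ proposals are likely to be accepted. For every value of the features, Lemma~\ref{lem:exact} and stationarity give $u_{t-1}\sim\mu$ once we average over the observations. So $(u_{t-1},u_t')$ is a stationary step of $K$ and is \emph{independent of the features}. Call step $t$ \emph{long} if
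\[
|\langle a_i,G(u_t')-G(u_{t-1})\rangle|>\sqrt{2\kappa}\,r/R\quad\text{for some }i<j.
\]
By (i) and the Gaussian tail bound, this has probability at most $\beta+2ke^{-\kappa}$. If the step is not long, then
\[
|U(u_t')-U(u_{t-1})|\le\frac{k\sqrt{2\kappa}\,r}{R\sigma\Delta}\le\frac{128\sqrt2\,\kappa^{3/2}k}{\gamma^2R}<\frac1{10}.
\]
Thus a rejected step is long or has $\omega_t>0.9$. By Markov's inequality, there are at least $M/2$ long steps with probability at most $4\beta+8ke^{-\kappa}$. By Hoeffding's inequality, at least $M/2$ of the $\omega_t$ exceed $0.9$ with probability at most $e^{-0.09M}$. So fewer than $M$ proposals are accepted with probability at most $4\beta+\negl$.

Next fix a set $S$ of at least $M$ steps, and condition on the features, the observations and $u_0$. The kernel of accepted moves is dominated by $K$, and the kernel of rejected moves is dominated by the identity. Hence for every set $A$ of seeds,
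\[
\Pr[\text{exactly the steps in $S$ are accepted, and }u_{2M}\in A]\le K^{|S|}(u_0,A).
\]
The right side does not depend on the features or the observations. Take $A=\{u:\|G(u)-G(u_0)\|<r\}$, integrate over $u_0\notin B$, and sum over the at most $4^M$ sets $S$. By (ii) the total is at most $4^M8^{-M}\le2^{-\kappa}$. Finally, $u_0\in B$ with probability at most $\beta$.
\end{proof}

\begin{lemma}[Few errors]\label{lem:channel}
In the setting of Lemma~\ref{lem:sep}, let $x$ be the output of $\Steer$. Let $e$ be any random vector that is independent of the features, possibly correlated with $x$. The probability that $\|e\|\le\gamma^3r/256$ and $\Read_\Delta(x+e)$ differs from $c$ in at least $\gamma k$ places is at most $3kN^2\beta+\negl$.
\end{lemma}
\begin{proof}
Call a stage \emph{separated} if its $N$ candidate outputs are pairwise at distance at least $r$. By Lemma~\ref{lem:sep}, all stages are separated except with probability $3kN^2\beta+\negl$. We bound three other sources of error.

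\emph{Selection.} Call stage $j$ \emph{faulty} if it is separated and either $\bit(y_j)\ne c_j$ or $y_j$ is within $\gamma/32$ of $\{0,\frac12\}$. Condition on the earlier stages, including their features and bits of $c$, and on the seeds $z^1,\dots,z^N$ of a separated stage $j$. Then $a_j,\theta_j,c_j$ and the $\xi^\ell$ are still fresh.

Let $\chi(y)=(-1)^{\bit(y)}$. Its Fourier coefficients satisfy $\hat\chi(0)=0$ and $\sum_q|\hat\chi(q)|^2=1$. For $\ell\neq\ell'$, the difference $y^\ell-y^{\ell'}$ is a Gaussian of variance at least $r^2/\Delta^2\ge1/\gamma^2$ plus independent noise, reduced modulo $1$. Averaging first over $\theta_j$,
\[
\E\,\chi(y^\ell)\chi(y^{\ell'})=\sum_{q\ne0}|\hat\chi(q)|^2\,\E\,e^{2\pi\mathrm iq(y^\ell-y^{\ell'})}\le e^{-2\pi^2/\gamma^2}\le\frac{\gamma^2}{32}.
\]
So the average $\bar\chi=\frac1N\sum_\ell\chi(y^\ell)$ has $\E\bar\chi^2\le1/N+\gamma^2/32\le\gamma^2/16$. Given all the $y^\ell$, the event $\bit(y_j)\ne c_j$ has probability exactly $|\bar\chi|/2$. Its probability is therefore at most $\gamma/8$. Also $y_j$ is uniform on $\T$, so it is within $\gamma/32$ of $\{0,\frac12\}$ with probability $\gamma/8$.

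Each stage is thus faulty with probability at most $\gamma/4$, given the past. By a Chernoff bound, fewer than $\gamma k/2$ stages are faulty except with probability $e^{-\gamma k/12}$, which is negligible.

\emph{Later movement.} By Lemma~\ref{lem:exact}, at the end of the algorithm each $y_j-\phi_j(x)$ has law $\psi$. So $|y_j-\phi_j(x)|_\T\le\kappa\sigma=\gamma/64$ for all $j$, except with probability $ke^{-\kappa}$.

\emph{The perturbation.} Condition on a value of $e$ with $\|e\|\le\gamma^3r/256$. The variables $\langle a_j,e\rangle$ are independent Gaussians of variance $\|e\|^2$. Call $j$ \emph{hit} if $|\langle a_j,e\rangle|/\Delta>\gamma/64$. By Chebyshev's inequality this has probability at most $(128\|e\|/(\gamma^2r))^2\le\gamma/4$. So fewer than $\gamma k/2$ indices are hit, except with probability $e^{-\gamma k/12}$.

Suppose that none of the exceptional events occurs. If $j$ is neither faulty nor hit, then $\phi_j(x+e)$ is within $\gamma/32$ of $y_j$, and so $\bit(\phi_j(x+e))=\bit(y_j)=c_j$. Fewer than $\gamma k$ indices remain.
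\end{proof}

A \emph{planner} for a model is a polynomial-time randomized algorithm that maps a prompt to a plan, without using the key. We require that for every prompt, drawing the plan and then outputting $G(z)$ for $z\sim\mu$ gives exactly the model's response distribution. A code and a planner define the following scheme.
\begin{itemize}
\item $\Setup$ samples the key of the code and, independently, the features.
\item $\Wat_\sk(\prompt)$ draws a plan and a codeword $c\gets\Enc$, and returns the output of $\Steer$.
\item $\Detect_\sk(x)$ accepts if $\Dec$ accepts $\Read_\Delta(x)$ for some power of two $\Delta\in[2^{-2\lambda},2^\lambda]$.
\end{itemize}

\begin{theorem}\label{thm:walk}
This scheme is undetectable and sound. Suppose that on some prompt, except with negligible probability, the plan is $\beta$-mobile and has $r_0\le r\le2^\lambda$, where $r_0\ge2^{-\lambda}$. Then the scheme is $(\gamma^3r_0/256,\,3kN^2\beta)$-robust on that prompt.
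\end{theorem}
\begin{proof}
For a fixed $x$, the $3\lambda+1$ strings $\Read_\Delta(x)$ are independent of the key of the code. Soundness follows by a union bound.

Define the \emph{ideal experiment} by replacing every codeword with a fresh uniform string. A reduction can sample the features and the plans itself. So the real and ideal experiments are indistinguishable even to an observer who sees the features, the plans and the strings $c$. In the ideal experiment, by Lemma~\ref{lem:exact}, each response has exactly the model's distribution, given the features and all earlier responses. This proves undetectability.

For robustness, let $c$ and $\Delta$ be the codeword and scale of the attacked response $x$. Let $\mathcal E$ be the event that $\|x'-x\|\le\gamma^3r_0/256$ and $\Read_\Delta(x')$ differs from $c$ in at least $\gamma k$ places. In the ideal experiment, condition on the plan used for $x$. By Lemma~\ref{lem:exact}, the attacker's whole view has the same law for every value of the features. Thus $e=x'-x$ is independent of the features, and Lemma~\ref{lem:channel} gives $\Pr[\mathcal E]\le3kN^2\beta+\negl$. The observer can test $\mathcal E$ efficiently, so the same bound holds in the real experiment.

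If the attacker succeeds and $\mathcal E$ does not occur, then $\Read_\Delta(x')$ is at distance less than $\gamma k$ from $c$. It is also rejected by $\Dec$, because the detector tries the scale $\Delta$. The robustness of the code makes this negligibly likely.
\end{proof}

\subsection{Watermarking Low-Influence Generators}\label{sec:inf}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Use the code of Lemma~\ref{lem:code}. The planner outputs $(G,\mu,K_\delta,r,M)$, where $G$ is the prompt's generator, $M=\lfloor H/7\rfloor\ge\kappa$, and $\delta=\ln(2n)/M\le1$.

By \eqref{eq:noise} and Markov's inequality, a step is longer than $r/R$ with probability at most
\[
\frac{2\delta R^2\Inf(G)}{r^2}=O\!\left(\frac{\kappa^{12}\Inf(G)}{r^2H}\right).
\]

For the escape condition, let $B=\{z:H_e^r(G,G(z))<H\}$. The set of pairs $(z,z')$ with $z\notin B$ and $\|G(z')-G(z)\|<r$ has measure at most $2^{-H}$ under $\mu\times\mu$. For $t\ge M$, the pair $(z_0,z_t)$ has correlation $\varrho\le1/(2n)$. Its density with respect to $\mu\times\mu$ has second moment $(1+\varrho^2)^n$ for binary seeds and $(1-\varrho^2)^{-n}$ for Gaussian seeds. Both are at most $4/3$. By Cauchy--Schwarz, the probability in (ii) is at most $\sqrt{4/3}\cdot2^{-H/2}\le8^{-M}$.

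The plan is therefore $\beta$-mobile with $\beta=\mu(B)+O(\kappa^{12}\Inf(G)/(r^2H))$. Apply Theorem~\ref{thm:walk}, using $kN^2=O(\kappa^6)$ and $\gamma^3/256\ge\kappa^{-4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bin}]
Let $r^2=H/(2\log(L+1))$. On binary strings, squared Euclidean distance is Hamming distance, so at most $(L+1)^{r^2}=2^{H/2}$ strings are within distance $r$ of a given one. Every output therefore has empirical entropy at least $H/2$ at resolution $r$. Apply Theorem~\ref{thm:inf} with parameters $r$ and $H/2$, and use $\log(L+1)=o(\kappa)$.
\end{proof}

\subsection{Watermarking Lipschitz Generators}\label{sec:lip}

A $1$-Lipschitz generator can have small variance and very large influence, because it may oscillate in many directions. Then the noise kernel need not have short steps. We turn this to our advantage. If a small amount of noise already moves the output far, we restrict the seed to a small random neighborhood and rescale. The result is again $1$-Lipschitz, and its variance is roughly the square of the previous one. Since the variance never exceeds $L$, this can happen only $O(\log\log L)$ times.

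\begin{algorithm}[ht]
\caption{The planner for Gaussian seeds}\label{alg:zoom}
\KwData{A prompt with generator $G$, and $\mu=\Normal(0,I_n)$}
\KwResult{A plan}
$w\gets0$, $\rho\gets1$\;
\For{$i=1,\dots,\kappa$}{
 Define $f(u)=G(w+\rho u)/\rho$\;
 $s\gets\|f(u)-f(u')\|$ for fresh independent $u,u'\sim\mu$\;
 \lIf{$s\notin[R,2\sqrt L]$}{leave the loop}
 $M\gets\lfloor s^2/1000\rfloor$\;
 $\hat d\gets\|f(v)-f(v')\|$ for fresh $v\sim\mu$ and $v'\sim K_{1/M}(v,\cdot)$\;
 \If{$\hat d\le s/(4R)$}{
  \Return{$\big(u\mapsto G(w+\rho u),\ \mu,\ K_{1/M},\ \rho s/2,\ M\big)$}\;
 }
 \tcp{Zoom in}
 $w\gets w+\rho\sqrt{1-1/M}\,g$ for a fresh $g\sim\mu$\;
 $\rho\gets\rho/\sqrt M$\;
}
\Return{$\big(u\mapsto G(w+\rho u),\ \mu,\ K_1,\ 1,\ 1\big)$}\;
\end{algorithm}

Algorithm~\ref{alg:zoom} is a valid planner for every model with Gaussian seeds, Lipschitz or not. Indeed, $M$ is chosen before $g$ is drawn, and $\sqrt{1-1/M}\,g+u/\sqrt M$ is standard Gaussian for a fresh $u\sim\mu$. So a zoom preserves the overall law of $w+\rho u$, which is initially $\mu$.

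\begin{lemma}\label{lem:zoom}
Let $G$ be $1$-Lipschitz with variance $V\ge R^3$, and let $J$ be as in Theorem~\ref{thm:lip}. Except with negligible probability, Algorithm~\ref{alg:zoom} returns an $e^{-\kappa^2/8}$-mobile plan with
\[
0.45\sqrt V/(10R)^J\le r\le\sqrt L.
\]
If also $V\ge600R\sqrt L$, the same holds with $J$ replaced by $0$.
\end{lemma}
\begin{proof}
In every round $f$ is $1$-Lipschitz. Two seeds with a given correlation are $1$-Lipschitz linear images of one standard Gaussian vector. The distance between their images under $f$ is a $2$-Lipschitz function of that vector, so \eqref{eq:conc} applies with $C=2$.

Let $m=m(f)=\E\|f(u)-f(u')\|$ for independent $u,u'$. Then
\[
2\Var(f)-4\le m^2\le2\Var(f)\le2L.
\]
In the first round this gives $m\ge\sqrt V\ge R^{3/2}$. Consider any round in which $m\ge R^{3/2}$. Since $R\ge2000\kappa^{5/2}$, we have $\kappa\le m/(44R)$. By \eqref{eq:conc}, $|s-m|\le\kappa$ except with negligible probability. In that case
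\[
0.9m\le s\le1.1m,\qquad s\in[R,2\sqrt L],\qquad\kappa\le\frac{s}{16R},\qquad\frac{m^2}{1600}\le M\le\frac{1.21\,m^2}{1000}.
\]
In particular $M\ge\kappa$. Let $d$ be the expected distance that $f$ moves in one stationary step of $K_{1/M}$. Again by \eqref{eq:conc}, $|\hat d-d|\le\kappa$ except with negligible probability.

\emph{Case 1: the round returns a plan.} We measure distances in the units of $f$, in which the plan's radius is $s/2$. We have $d+\kappa\le s/(4R)+2\kappa\le s/(2R)$. So a step is longer than $s/(2R)$ with probability at most $e^{-\kappa^2/8}$, which is condition (i).

For $t\ge M$, the seeds $z_0,z_t$ have correlation at most $1/e$. By \eqref{eq:noise}, the distance $\|f(z_t)-f(z_0)\|$ has second moment at least $0.63m^2$. Its variance is at most $4$, so its mean is at least $0.75m$. Since $s/2\le0.55m$,
\[
\Pr\big[\|f(z_t)-f(z_0)\|<s/2\big]\le e^{-(0.2m)^2/8}=e^{-m^2/200}\le8^{-M}.
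\]
This is condition (ii) with $B=\emptyset$. The plan has $0.45\rho m\le r\le\sqrt L$.

\emph{Case 2: the round zooms in.} The next function is $f'(u)=\sqrt M\,f\big(\sqrt{1-1/M}\,g+u/\sqrt M\big)$. Write $m'=m(f')$ and $\rho'=\rho/\sqrt M$. For independent $g,u,u'$, the two corresponding arguments of $f$ form a stationary step of $K_{1/M}$. So $m'/\sqrt M$ is a $2$-Lipschitz function of $g$ with mean $d$. Except with negligible probability,
\[
\frac{m'}{\sqrt M}\ge d-\kappa\ge\frac s{4R}-2\kappa\ge\frac s{8R}\ge\frac m{10R}.
\]
Consequently
\begin{equation}\label{eq:grow}
\rho'm'\ge\frac{\rho m}{10R}\qquad\text{and}\qquad m'\ge\frac{m^2}{400R}\ge m.
\end{equation}
In particular the hypothesis $m\ge R^{3/2}$ holds in the next round.

It remains to count the zooms. By \eqref{eq:grow}, each zoom replaces $\tau=m/(400R)$ by a number that is at least $\tau^2$. Initially $\tau\ge m^{1/3}/400\ge m^{1/4}\ge V^{1/8}$, and always $\tau\le\sqrt{2L}$. After $i$ zooms we therefore have $V^{2^i/8}\le\sqrt{2L}$, that is, $i\le J$. Since $J<\kappa$, the algorithm ends in Case 1, and the first inequality of \eqref{eq:grow} gives the bound on $r$.

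Finally, a zoom in the first round gives $V/(400R)\le m'\le\sqrt{2L}$. This is impossible when $V\ge600R\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Use the code of Lemma~\ref{lem:code} and the planner of Algorithm~\ref{alg:zoom}. Here $10R\le\kappa^6$, so $V\ge\kappa^{18}$ implies $V\ge R^3$. By Lemma~\ref{lem:zoom}, Theorem~\ref{thm:walk} applies with negligible $\beta$ and $r_0=0.45\sqrt V/\kappa^{6J}\ge2^{-\lambda}$. The resulting radius is $r_0/(2048\kappa^3)\ge\sqrt V/\kappa^{6J+4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prc}]
Use a $(k,\gamma)$-code with constant $\gamma$ and the same planner, and choose a polynomial $p\ge R^3$. If $V\ge p\sqrt L$, then both hypotheses of Lemma~\ref{lem:zoom} hold. Theorem~\ref{thm:walk} applies with negligible $\beta$ and $r_0=0.45\sqrt V$, and gives $c=0.45\gamma^3/256$.
\end{proof}

The scheme of Theorem~\ref{thm:lip} evaluates the generator $O(kNM)=O(\kappa^4L)$ times per response. The scheme of Theorem~\ref{thm:inf} evaluates it $O(\kappa^4H)$ times.

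\section{Necessity of Assumptions}\label{sec:nec}

We first show that the dependence on influence in Corollary~\ref{cor:bin} is inherent. An \emph{extremely lossy function}~\cite{Zha} is given by an efficient sampler that takes $1^\lambda$ and a number $q\le2^\lambda$, and outputs a circuit $E$ on $\{0,1\}^\lambda$ whose size is bounded by a fixed polynomial. It has three properties.
\begin{itemize}
\item If $q=2^\lambda$, then $E$ is injective except with negligible probability.
\item The image of $E$ has size at most $q$, except with negligible probability.
\item For every polynomial $T$ and inverse polynomial $\epsilon$, there is a polynomial $q$ such that adversaries of size $T$ distinguish parameter $q$ from parameter $2^\lambda$ with advantage less than $\epsilon$.
\end{itemize}
Zhandry constructs these from the exponential hardness of the decisional Diffie--Hellman problem. We may assume that $E$ outputs $3\lambda$ bits, since composing with a random linear map over $\mathbb F_2$ preserves all three properties.

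\begin{proof}[Proof of Theorem~\ref{thm:elf}]
A prompt consists of a circuit $E:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ and an integer $b$. Its generator is
\[
G(z)=\begin{cases}(1,E(z))&\text{if $z$ begins with $b$ zeros,}\\(0,z,0^{2\lambda})&\text{otherwise.}\end{cases}
\]
Take $b=\log(1/\eta)$. If $E$ is injective then so is $G$, and the min-entropy is $\lambda$. A random edge of the cube in any given direction touches the first case with probability at most $2\eta$. Along every other edge one output bit changes. Hence $\Inf(G)\le\lambda+2\eta\lambda(3\lambda+1)\le9\eta\lambda^2$.

Fix a scheme. Consider the test that receives $E$, runs $\Setup$, runs $\Wat$ on the prompt $(E,b)$, and reports whether $\Detect$ rejects the response. Its size is a fixed polynomial $T$. Let $q$ be the polynomial that corresponds to $T$ and $\epsilon=1/(10\lambda)\le\eta/10$.

Sample $E$ with parameter $q$. Evaluate $G$ on $10q$ independent random seeds that begin with $b$ zeros, and let $S$ be the set of results. A distribution $P$ on at most $q$ points satisfies $\sum_yP(y)(1-P(y))^{10q}\le1/10$. So a fresh response of the model lies in $S$ with probability at least $0.9\eta-\negl$. This experiment takes polynomial time, so by undetectability the same holds for a watermarked response.

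The set $S$ has polynomial size and is independent of the key. By soundness, the probability that the response lies in $S$ and is accepted is negligible. The test therefore reports rejection with probability at least $0.9\eta-\negl$. With parameter $2^\lambda$ it does so with probability at least $0.8\eta-\negl$. By averaging, some injective $E$ has rejection probability at least $\eta/2$.
\end{proof}

For $\eta=1$, this generator can be viewed as a language model that writes random bits in a hidden scratchpad, computes $E$ there, and shows only the result. So if extremely lossy functions exist, the guarantee of~\cite{CGZ} does not extend to the visible output of arbitrary models with hidden reasoning.

Next we show that the variance in Theorem~\ref{thm:lip} must grow with $\lambda$.

\begin{lemma}\label{lem:var}
Let $G$ be the identity on $\R^V$, which is $1$-Lipschitz and has variance $V$. If an undetectable and sound scheme for $G$ is $(\epsilon\sqrt V,1/3)$-robust with $0<\epsilon\le1$, then $V\log(10/\epsilon)=\omega(\log\lambda)$.
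\end{lemma}
\begin{proof}
By Markov's inequality and undetectability, a watermarked response has norm at most $\sqrt{2V}$ with probability at least $1/2-\negl$. The attacker rounds it to the grid $\epsilon\mathbb Z^V$, which moves it by at most $\epsilon\sqrt V/2$. The grid cell of such a response lies in the ball of radius $(1+\sqrt2)\sqrt V$, whose volume is at most $10^V$. So the rounded response lies in a fixed set of at most $(10/\epsilon)^V$ points. If this number is polynomially bounded for infinitely many $\lambda$, then by soundness the attacker succeeds with probability at least $1/2-\negl$ for those $\lambda$.
\end{proof}
For polylogarithmic $\kappa$, Theorem~\ref{thm:lip} has $\log(1/\epsilon)=O((\log\log\lambda)^2)$. At that level of robustness, variance $(\log\lambda)^{1-o(1)}$ is necessary.

\section{Removing Watermarks}\label{sec:remove}

The radius in Theorem~\ref{thm:prc} is optimal up to a constant, for every generator.

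\begin{lemma}
No undetectable and sound scheme is $(\sqrt{2V},1/3)$-robust on a prompt whose generator has variance $V$.
\end{lemma}
\begin{proof}
The attacker outputs the fixed vector $\E G$, which is rejected except with negligible probability. By Markov's inequality and undetectability, this vector is within $\sqrt{2V}$ of the response with probability at least $1/2-\negl$.
\end{proof}

The assumption of Theorem~\ref{thm:prc} is also necessary. The following is the Gaussian form of an observation from~\cite{CG}.

\begin{lemma}
Let $L\ge\lambda^2$ and let $c>0$ be a constant. If the identity on $\R^L$ has an undetectable, sound and $(c\sqrt L,0)$-robust scheme, then there is a $(k,\gamma)$-code with constant $\gamma$.
\end{lemma}
\begin{proof}
Cut $\R$ into $2^b$ intervals of equal Gaussian measure, and represent each by its conditional mean. Choose the constant $b$ so that the mean squared rounding error is at most $c^2/16$. To encode, draw a watermarked response and list the interval of each coordinate, using $k=bL$ bits. To decode, run $\Detect$ on the vector of representatives. Pseudorandomness and soundness are inherited from the scheme.

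By Bernstein's inequality and undetectability, rounding moves a response by at most $c\sqrt L/2$, except with negligible probability. Changing $\gamma k$ bits moves the vector of representatives by $O_b(\sqrt{\gamma L})$, which is at most $c\sqrt L/2$ for a small constant $\gamma$. An adversary that corrupts one of polynomially many codewords thus gives an attacker on the watermark, who guesses which codeword it will be.
\end{proof}

Codes with a constant error rate cannot be built from one-way functions in a black-box manner~\cite{GGW,DMR}. This is a barrier to obtaining the radius of Theorem~\ref{thm:prc} from the assumption of Theorem~\ref{thm:lip}.

\section{Open Problems}\label{sec:open}

Our robustness proof uses the fact that the attacker learns nothing about the features. It says nothing about an attacker who holds the key or queries the detector. Nor does it cover cropping or rotation, which are large in Euclidean distance. Can arbitrary Lipschitz generators be watermarked against these attacks?

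Two quantitative gaps remain. Each zoom costs a factor of $\poly(\kappa)$ in the radius, and we do not know whether radius $\sqrt V/\polylog(\lambda)$ is achievable when $V$ is only polylogarithmic. We also do not know how many evaluations of the generator are really needed per response, or how much access to its gradients would help.

Finally, language models are watermarkable because they can be sampled conditionally, and our generators are watermarkable because they are stable. Is there a single condition that includes both and characterizes the models that admit undetectable watermarks?

\begin{thebibliography}{99}\small

\bibitem{AACDG} O. Alrabiah, P. Ananth, M. Christ, Y. Dodis, S. Gunn. Ideal pseudorandom codes. STOC 2025. arXiv:2411.05947.

\bibitem{BW} D. Bahri, J. Wieting. A watermark for black-box language models. arXiv:2410.02099.

\bibitem{BJLPS} S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. \emph{Geom. Funct. Anal.} 9, 1999.

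\bibitem{BC} J. Besag, P. Clifford. Generalized Monte Carlo significance tests. \emph{Biometrika} 76, 1989.

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Bou} P. Boufounos. Universal rate-efficient scalar quantization. \emph{IEEE Trans. Inf. Theory} 58, 2012.

\bibitem{CCGM} D. Carnemolla, D. Catalano, E. Giunta, F. Migliaro. Anamorphic resistant encryption: the good, the bad and the ugly. IACR ePrint 2025/233.

\bibitem{CGM} D. Catalano, E. Giunta, F. Migliaro. Generic anamorphic encryption, revisited: new limitations and constructions. IACR ePrint 2024/1119.

\bibitem{CW} B. Chen, G. Wornell. Quantization index modulation: a class of provably good methods for digital watermarking and information embedding. \emph{IEEE Trans. Inf. Theory} 47, 2001.

\bibitem{CGGMW} M. Christ, N. Golowich, S. Gunn, A. Moitra, D. Wichs. Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918.

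\bibitem{CG} M. Christ, S. Gunn. Pseudorandom error-correcting codes. CRYPTO 2024. arXiv:2402.09370.

\bibitem{CGZ} M. Christ, S. Gunn, O. Zamir. Undetectable watermarks for language models. COLT 2024.

\bibitem{CRSW} S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions: modifying old algorithms to make them faster. \emph{Statistical Science} 28, 2013.

\bibitem{DIRR} N. Dedi\'c, G. Itkis, L. Reyzin, S. Russell. Upper and lower bounds on black-box steganography. \emph{J. Cryptology} 22, 2009.

\bibitem{DMR} N. D\"ottling, A. M\"uller, M. S. Rajasree. Separating pseudorandom codes from local oracles. TCC 2025.

\bibitem{GGW} S. Garg, S. Gunn, M. Wang. Black-box crypto is useless for pseudorandom codes. TCC 2025.

\bibitem{GG} S. Ghentiyala, V. Guruswami. New constructions of pseudorandom codes. RANDOM 2025.

\bibitem{GM} N. Golowich, A. Moitra. Edit distance robust watermarks via indexing pseudorandom codes. NeurIPS 2024.

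\bibitem{GZS} S. Gunn, X. Zhao, D. Song. An undetectable watermark for generative image models. ICLR 2025. arXiv:2410.07369.

\bibitem{HLV} N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. CRYPTO 2002.

\bibitem{HLRT} M. M.-Y. Huang, C.-W. Lee, M. Raffel, E.-C. Tang. Attribute-based undetectable watermarking for generative AI models. arXiv:2608.03174.

\bibitem{MMP} N. Mazor, A. Morgan, R. Pass. Can we watermark low-entropy LLM outputs? arXiv:2604.12051.

\bibitem{Mon} A. Montanari. Sampling, diffusions, and stochastic localization. arXiv preprint, 2023.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{WKGG} Y. Wen, J. Kirchenbauer, J. Geiping, T. Goldstein. Tree-Ring watermarks: fingerprints for diffusion images that are invisible and robust. NeurIPS 2023.

\bibitem{Yang} Z. Yang, K. Zeng, K. Chen, H. Fang, W. Zhang, N. Yu. Gaussian Shading: provable performance-lossless image watermarking for diffusion models. CVPR 2024.

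\bibitem{YPZ} A. Yossef, O. Patashnik, O. Zamir. Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208.

\bibitem{Zha} M. Zhandry. The magic of ELFs. CRYPTO 2016.

\bibitem{ZEFVAB} H. Zhang, B. Edelman, D. Francati, D. Venturi, G. Ateniese, B. Barak. Watermarks in the sand: impossibility of strong watermarking for generative models. arXiv:2311.04378.

\end{thebibliography}
\end{document}
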